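# The Minimax Cost of Long Netting Periods for Energy Communities under Operating Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract—** Dynamic net energy metering maximizes the welfare of an energy community when the bill is netted as often as operating envelopes are issued. We ask what is lost when one netting period spans many envelope intervals, so that prices must be announced before later generation is known. Members are price takers with concave utilities and no coupling across intervals. The rates are constant over the period, and the envelopes are known when it starts. We show that the least worst-case welfare loss of a causal schedule, relative to a clairvoyant one, is a number $\Phi$ determined by the envelopes and the spread between the buy and sell rates. A uniform announced price, combined with an envelope credit and a shared fee, attains $\Phi$. On every generation path, this mechanism is profit-neutral and gives each coalition at least its clairvoyant value less its share of $\Phi$. For constant symmetric envelopes and an even number of intervals, $\Phi$ is one eighth of the rate spread times the total envelope width. The best deficit-free rule that only charges an announced uniform price loses one quarter. The analysis also gives the optimal competitive ratio of rate-limited one-way trading under a divisibility condition on the horizon.

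## I. Introduction

An energy community lets neighboring prosumers pool their generation and face the distribution system operator (DSO) as one customer. Under net energy metering (NEM), the DSO sums the community's net consumption over a *netting period*. A positive total is billed at a buy rate $\pi^+$, and a negative total is credited at a sell rate $\pi^-$. To protect its network, the DSO also limits each member's imports and exports in every short interval through *operating envelopes* (OEs).

Alahmed, Cavraro, Bernstein and Tong [1], extending [2], showed that one announced price handles both features. Their OEs-aware Dynamic NEM (D-NEM) is welfare-optimal, profit-neutral and individually rational for every realization of generation. They assume that the bill is netted as often as the OEs are issued, and regard this as a mild restriction.

The two frequencies often differ. OEs can change every few minutes, while many tariffs net over an hour, a month or a year. Suppose that a lone inflexible member imports 1 kWh and later exports 1 kWh in the same netting period. The DSO's bill is zero, but D-NEM charges $\pi^+-\pi^-$. With flexible members the schedule is affected too, since the value of a kWh exported now depends on generation that has not yet been observed.

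In this work, we determine the worst-case cost of dropping the assumption and give a mechanism that attains it. The OEs set this cost, because they bound the energy that netting can move from one interval to another.

The closest work on community pricing does not address this question. The follow-up [3] moves the OEs to the community meter and introduces a two-part tariff. Jeon, Tong and Zhao [4] couple intervals through charging deadlines, but net each interval separately. The rule in [5] divides a bill after consumption is fixed.

Our analysis uses online trading. For one choice among $n$ arbitrarily dependent values in $[0,1]$, Hill and Kertz [6] found the sharp additive gap $(1-1/n)^n$. The same number is the minimax regret of one-way trading without rate limits [7], whose optimal competitive ratio is due to El-Yaniv et al. [8]. OEs act as rate limits. For a known horizon with rate limits, the best competitive ratio we know of is that of Wang et al. [9].

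Under the model of Section II, we prove the following.

- The least worst-case welfare loss of a causal schedule is the value $\Phi$ of a scalar trading game, for every OE profile. Direct control and randomization do not reduce it.
- A profit-neutral mechanism with a uniform announced price attains $\Phi$. No coalition falls short of its clairvoyant value by more than its share of $\Phi$.
- We bound $\Phi$ in closed form. The bound is exact under a divisibility condition. Otherwise it is within 3%, up to a term of the size of one interval.
- Among deterministic deficit-free rules that only charge an announced uniform price, D-NEM remains minimax optimal. For constant OEs meeting the divisibility condition, its worst-case loss is between $2\Phi$ and $e\Phi$.

As a by-product, consider one-way trading over $T$ periods when selling the inventory takes an integer number $K$ of them. We reduce the effective horizon $T-K+1$ in the ratio of [9] to $T/K$, which is optimal when $K$ divides $T$.

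Several ingredients have precedents. Settling at a dual price to obtain coalitional stability is Owen's idea [10]. The envelope credit resembles financial storage rights [11] and lost-opportunity payments in rolling dispatch [12]. Our explicit supply curve follows the threat-based and pursuit principles of [8], [13], and our lower bound adapts the extremal martingale of the single-choice problem [6]. To our knowledge, the exact reduction from community pricing to the trading game and the sharp treatment of rate limits are new.

Section II gives the model, Section III the mechanism, and Section IV its optimality and cost. Sections V and VI contain examples and conclusions. All proofs are in the appendix.

## II. Energy Sharing Model and Benchmark

### A. Community Structure

A netting period consists of intervals $t=1,\dots,T$. For total net consumption $Z$, the community pays

$$P(Z):=\max_{\mu\in\Pi}\mu Z,\qquad \Pi:=[\pi^-,\pi^+],\tag{1}$$

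where $0\le\pi^-<\pi^+$. Write $\Delta:=\pi^+-\pi^-$.

Member $i\in\mathcal N:=\{1,\dots,N\}$ has OEs $\underline z_{it}\le 0\le\overline z_{it}$, known at the start of the period. The aggregate OEs and their widths are

$$\underline y_t:=\sum_i\underline z_{it},\qquad \overline y_t:=\sum_i\overline z_{it},\qquad w_t:=\overline y_t-\underline y_t.$$

The total export and import allowances are $E:=-\sum_t\underline y_t$ and $M:=\sum_t\overline y_t$.

### B. Community Resources

Each interval follows the model of [1]. Generation $b_{it}\ge0$ is observed when interval $t$ begins. Member $i$ chooses a consumption vector $\boldsymbol d_{it}$ in a compact box and obtains a continuous concave utility $U_{it}(\boldsymbol d_{it})$. Its net consumption must satisfy

$$z_{it}:=\mathbf 1^\top\boldsymbol d_{it}-b_{it}\in[\underline z_{it},\overline z_{it}].$$

We consider all generation paths $\boldsymbol b$ for which this is feasible, and assume no probability law. There is no storage or other coupling across intervals.

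Let $V_{it}(z)$ be the largest utility at net consumption $z$. It is concave and continuous on a compact subinterval of the OE. At price $\Gamma$, the member's best surplus is

$$g_{it}(\Gamma):=\max_z\{V_{it}(z)-\Gamma z\},$$

and $\mathcal Z_{it}(\Gamma)$ denotes the set of maximizers.

As in [1], members report their price responses truthfully and take the operator's announcements as given. The operator breaks ties among best responses. Strictly concave utilities have no ties.

### C. Surplus, Benchmark and Stability

A member who pays $P_i$ has surplus $S_i:=\sum_tV_{it}(z_{it})-P_i$. A mechanism is *profit-neutral* if $\sum_iP_i=P(\sum_{i,t}z_{it})$, and *deficit-free* if the left side is always at least the right side.

The *clairvoyant value* of a coalition $\mathcal S\subseteq\mathcal N$ is

$$W^\dagger_{\mathcal S}(\boldsymbol b):=\max_{\boldsymbol z}\Big\{\sum_{i\in\mathcal S,\,t}V_{it}(z_{it})-P\Big(\sum_{i\in\mathcal S,\,t}z_{it}\Big)\Big\}.\tag{2}$$

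The *welfare* of a schedule is the objective of (2) for $\mathcal S=\mathcal N$. Its *loss* is $W^\dagger_{\mathcal N}$ minus its welfare. A schedule is *causal* if its decisions in interval $t$ do not depend on later generation. It may use full knowledge of the utilities. *Worst-case loss* means the supremum over utilities and generation paths.

**Definition 1 ($\boldsymbol\varepsilon$-stability).** For $\boldsymbol\varepsilon\in\mathbb R^N_+$, a mechanism is $\boldsymbol\varepsilon$-stable if, for all utilities and generation paths, it is profit-neutral and

$$\sum_{i\in\mathcal S}S_i\ \ge\ W^\dagger_{\mathcal S}(\boldsymbol b)-\sum_{i\in\mathcal S}\varepsilon_i\qquad\text{for every }\mathcal S\subseteq\mathcal N.$$

For $T=1$ and $\boldsymbol\varepsilon=0$, the singleton and grand coalitions give the individual rationality and welfare optimality of [1].

## III. Netting-Aware Dynamic NEM

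D-NEM balances the community in each interval whenever a price in $\Pi$ can do so. We replace this target by a supply curve, through which the operator carries energy between intervals.

### A. The Netting Game and Supply Rules

If the operator supplies $y_t\in[\underline y_t,\overline y_t]$ at prices $\Gamma_t\in\Pi$, its *margin* is

$$G(\boldsymbol\Gamma,\boldsymbol y):=\sum_t\Gamma_ty_t-P\Big(\sum_ty_t\Big).$$

Define the best margin in hindsight and the *shortfall* by

$$H(\boldsymbol\Gamma):=\max_{\boldsymbol y}G(\boldsymbol\Gamma,\boldsymbol y),\qquad F(\boldsymbol\Gamma,\boldsymbol y):=H(\boldsymbol\Gamma)-G(\boldsymbol\Gamma,\boldsymbol y)\ge0.$$

In the *netting game*, an adversary names each price and the operator answers with a quantity. The value of the game is

$$\Phi:=\max_{\Gamma_1}\min_{y_1}\cdots\max_{\Gamma_T}\min_{y_T}F(\boldsymbol\Gamma,\boldsymbol y).\tag{3}$$

Utilities and generation do not enter (3).

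**Definition 2 (Supply rule).** A supply rule assigns to each history $(\Gamma_s,y_s)_{s<t}$ and price $\Gamma\in\Pi$ a nonempty closed interval $Y_t(\Gamma)\subseteq[\underline y_t,\overline y_t]$. The map $\Gamma\mapsto Y_t(\Gamma)$ has a closed graph, with $\underline y_t\in Y_t(\pi^-)$ and $\overline y_t\in Y_t(\pi^+)$. The rule *guarantees* $\varphi$ if $F\le\varphi$ whenever $y_t\in Y_t(\Gamma_t)$ for all $t$.

**Lemma 1 (Minimax rule).** *The sets of minimizers in (3) form a supply rule that guarantees $\Phi$. Against any deterministic causal strategy in the game, some price path gives $F\ge\Phi$.*

*Proof:* Appendix A. ∎

We also use an explicit *ledger rule*. When $A:=\min\{E,M\}>0$, put

$$L:=\frac{E+M}{A}\ge2,\qquad r:=\Big(1-\frac1L\Big)^L.\tag{4}$$

Suppose $E\le M$, and normalize prices by $p:=(\Gamma-\pi^-)/\Delta$. The ledger is a nondecreasing step function $\kappa_t:(0,E]\to[r,1]$, starting from $\kappa_0\equiv r$. Define

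$$\xi_t(p):=\int_0^{\min\{w_t,E\}}\Big(1-\frac{\kappa_{t-1}(s)}{\max\{p,\kappa_{t-1}(s)\}}\Big)\,ds.\tag{5}$$

The rule offers $Y_t(\Gamma)=\{\underline y_t+\xi_t(p)\}$ for $\Gamma<\pi^+$, and $Y_t(\pi^+)=[\underline y_t+\xi_t(1),\overline y_t]$.

Once $p_t$ is set, replace $\kappa_{t-1}(s)$ by $\max\{p_t,\kappa_{t-1}(s)\}$ for $s\le\min\{w_t,E\}$. Sorting the result gives $\kappa_t$. The ledger thus records the best prices seen so far for $E$ units of energy, with a floor of $r$.

If $E>M$, apply the rule after the reflection $\Gamma\mapsto\pi^++\pi^--\Gamma$, $y\mapsto-y$. This exchanges $E$ and $M$. It preserves $G$ because $P(-Z)=P(Z)-(\pi^++\pi^-)Z$.

### B. Pricing and Payment Rules

For $\mu\in\Pi$, define the *envelope credit*

$$C_i(\boldsymbol\Gamma,\mu):=\sum_t\max\{\overline z_{it}(\Gamma_t-\mu),\ \underline z_{it}(\Gamma_t-\mu)\}\ge0.$$

By (1), $G=\min_{\mu\in\Pi}\sum_t(\Gamma_t-\mu)y_t$. The minimax theorem therefore gives

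$$H(\boldsymbol\Gamma)=\min_{\mu\in\Pi}\sum_iC_i(\boldsymbol\Gamma,\mu).\tag{6}$$

**Netting-aware D-NEM.** *Fix a supply rule and shares $\omega_i\ge0$ that sum to one. In interval $t$, announce a price $\Gamma_t\in\Pi$ and a quantity*

$$y_t\in Y_t(\Gamma_t)\cap\sum_i\mathcal Z_{it}(\Gamma_t).\tag{7}$$

*At the end of the period, take a minimizer $\mu^*$ in (6) and charge*

$$P_i=\sum_t\Gamma_tz_{it}\ -\ C_i(\boldsymbol\Gamma,\mu^*)\ +\ \omega_iF(\boldsymbol\Gamma,\boldsymbol y).\tag{8}$$

### C. Properties and Structure

1. **Uniform, final marginal price.** The credit and the fee $\omega_iF$ depend only on the OEs and the announcements. The marginal cost of consumption in interval $t$ is $\Gamma_t$ for every member, and it is never revised.

2. **Two-part cost causation.** In each interval, the charge $\Gamma_tz_{it}$ satisfies the equal-treatment and monotonicity axioms of [1]. It satisfies the penalty-and-reward axiom if $\pi^->0$. Following [3], we impose these axioms on the volumetric charge only.

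3. **Reduction to D-NEM.** For $T=1$, the minimax rule offers $[\underline y_1,0]$ at $\pi^-$, $\{0\}$ at interior prices, and $[0,\overline y_1]$ at $\pi^+$. Credits and fees vanish, and (7) gives the price of [1].

4. **Computation.** The ledger $\kappa_t$ has at most $t+1$ steps, and clearing against (5) is a monotone scalar search. The minimax rule is a dynamic program, for which we make no complexity claim.

### D. Member Problem and Optimal Decisions

**Lemma 2 (Clearing and member decisions).** *For every supply rule, (7) has a solution in every interval. Given the announcements, a member maximizes its surplus by choosing $z_{it}\in\mathcal Z_{it}(\Gamma_t)$ in each interval.*

*Proof:* Appendix B. ∎

Members therefore solve the single-interval problem of [1] and need no forecasts.

**Theorem 1 (Profit neutrality and stability).** *If the supply rule guarantees $\varphi$, netting-aware D-NEM is $(\omega_1\varphi,\dots,\omega_N\varphi)$-stable. In particular, its welfare loss under the minimax rule never exceeds $\Phi$.*

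*Proof:* Appendix C. ∎

## IV. Minimax Optimality and Individual Rationality

An operator that controls every device cannot improve on Theorem 1.

**Theorem 2 (Minimax optimality).** *Fix any OEs and $\eta>0$. There is a quadratic utility, common to all members and intervals, for which every causal schedule, randomized or not, has expected loss at least $\Phi-\eta$ on some generation path. Consequently, a causal $\boldsymbol\varepsilon$-stable mechanism exists if and only if*

$$\sum_i\varepsilon_i\ge\Phi.$$

*Proof:* Appendix D. ∎

If $A=0$, then $H\equiv0$, and choosing $\boldsymbol y=0$ shows that $\Phi=0$. For $A>0$, we say that the OEs satisfy the *divisibility condition* if $L$ is an integer and the period splits into $L$ consecutive blocks of total width $A$ each. Constant OEs satisfy it when $L$ is an integer dividing $T$.

**Theorem 3 (Closed form).** *Let $A>0$. The ledger rule guarantees*

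$$\widehat\Phi:=\Delta A\Big(1-\frac1L\Big)^L.$$

*Under the divisibility condition, $\Phi=\widehat\Phi$. In general,*

$$0.97\,\widehat\Phi-\Delta\max_tw_t\ \le\ \Phi\ \le\ \widehat\Phi.$$

*Proof:* Appendices E and F. ∎

For constant OEs with $A>0$, the cost grows linearly in $T$, so a long period does not average it out. Under the divisibility condition, the lower bound comes from a single probability law. It therefore holds even for an operator that knows the law.

Next, call a rule *purely volumetric* if it announces causal uniform prices, members respond optimally, and the only charges are $\Gamma_tz_{it}$.

**Theorem 4 (Purely volumetric pricing).** *Let*

$$\overline H:=\Delta\max_{B\subseteq\{1,\dots,T\}}\min\Big\{\sum_{t\in B}\overline y_t,\ -\sum_{t\notin B}\underline y_t\Big\}.$$

*D-NEM applied separately in each interval is deficit-free and has loss at most $\overline H$. Every deterministic, deficit-free, purely volumetric rule has worst-case loss at least $\overline H$.*

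*Proof:* Appendix G. ∎

For constant OEs satisfying the divisibility condition, $\overline H=\Delta A(1-1/L)$. Hence $\Phi/\overline H=(1-1/L)^{L-1}\in(1/e,1/2]$.

A coalition that leaves the community cannot foresee generation either. Let $\Phi_{\mathcal S}$ be the value of (3) for its own OEs. By Theorems 1 and 2, this is the least worst-case loss that $\mathcal S$ can secure alone.

**Theorem 5 (Individual rationality).**

1. *Suppose the OEs are proportional, so that $\underline z_{it}=\omega_i\underline y_t$ and $\overline z_{it}=\omega_i\overline y_t$. With these shares and the minimax rule, every coalition receives at least $W^\dagger_{\mathcal S}-\Phi_{\mathcal S}$.*
2. *For arbitrary OEs, a profit-neutral variant with a uniform announced price gives every member at least $W^\dagger_{\{i\}}-\Phi_{\{i\}}$.*
3. *There are OEs with $\Phi>0$ for which every causal profit-neutral mechanism with the guarantee in part 2 has worst-case loss at least $4\Phi$.*

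*Proof:* Appendix H. ∎

Theorem 5 compares worst-case guarantees. On a particular path, a member may do better alone. A member with $\omega_i=0$ in Theorem 1 is protected on every path.

Finally, the ledger rule applies to one-way trading. A trader sells $k$ units over $T$ known periods, at most $c$ per period, where $0<k<cT$. Prices in $[1,h]$, with $h>1$, are revealed one at a time. For $\tau>1$, let $\rho(\tau)$ be the root in $(1,h)$ of

$$\rho=\tau\Big(1-\Big(\frac{\rho-1}{h-1}\Big)^{1/\tau}\Big).\tag{9}$$

This root increases strictly with $\tau$. For $n$ periods without a rate limit, $\rho(n)$ is the optimal competitive ratio [8].

**Corollary 1 (Rate-limited trading).** *There is a $\rho(cT/k)$-competitive algorithm. This ratio is optimal if $cT/k$ is an integer dividing $T$.*

*Proof:* Appendix I. ∎

For an integer $K=k/c$ with $1<K<T$, the ratio in [9, Theorem 1] is $\rho(T-K+1)$, which exceeds $\rho(T/K)$. With $T=100$, $K=50$ and $h=100$, the two ratios are about $3.54$ and $1.82$.

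## V. Numerical Study

The examples below evaluate the formulas and use no field data. Table I covers constant OEs satisfying the divisibility condition.

**Table I. Worst-case loss in units of $\Delta A$.**

| Import OE : export OE | $L$ | D-NEM | Netting-aware D-NEM |
|---|---|---|---|
| 1 : 1 | 2 | 0.500 | 0.250 |
| 2 : 1 | 3 | 0.667 | 0.296 |
| 3 : 1 | 4 | 0.750 | 0.316 |
| Limit | $\infty$ | 1.000 | 0.368 |

Take 20 members with $\pm3$ kW OEs and 15-minute intervals, as in [1]. Hourly netting gives $E=M=60$ kWh. At an illustrative spread of 16 cents/kWh, the worst-case losses per period are 480 cents for D-NEM and 240 cents for netting-aware D-NEM. Our instances approaching these values have very elastic demand and large swings in generation, so typical losses may be much smaller.

For a complete example, take two intervals and two members with equal shares and OEs of $\pm1$ kWh. Let $\Pi=[4,20]$ cents/kWh. Then $H=2|\Gamma_1-\Gamma_2|$, and $y_2=-y_1$ is optimal in the last interval. The worst shortfall after the first interval is

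$$\max\{(\Gamma_1-4)(2-y_1),\ (20-\Gamma_1)(2+y_1)\}.$$

The minimax rule therefore supplies $y_1=(\Gamma_1-12)/4$, and $\Phi=16$ cents.

Let the members' marginal utilities in the first interval be $20-4z$ and $16-4z$. In the second they are unchanged if it is cloudy, and fall to $8-4z$ and $4-4z$ if it is sunny.

**Table II. Outcomes in cents, with welfare measured from $\boldsymbol z=0$.**

| | Sunny | Cloudy |
|---|---|---|
| Clairvoyant welfare | 16 | 2 |
| D-NEM prices | 18, 6 | 18, 18 |
| D-NEM welfare | 2 | 2 |
| Netting-aware prices | 16, 8 | 16, 20 |
| Netting-aware welfare | 12 | 0 |
| Credit per member | 8 | 4 |
| Fee per member | 4 | 6 |

Relative to D-NEM, the mechanism gains 10 cents on the sunny path and gives up 2 on the cloudy one. It improves the worst case without improving every path.

## VI. Conclusion

When netting spans several OE intervals, the welfare and participation guarantees of D-NEM survive up to a total fee of $\Phi$. No causal mechanism can promise a smaller total. A uniform announced price and an envelope credit attain this bound with exact profit neutrality.

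We have not found an exact closed form for $\Phi$ for general OEs. Strategic reports and loads that couple intervals also lie outside these results.

## Appendix: Proofs and Additional Results

### A. Proof of Lemma 1

Set $J_T:=F$ and $J_{t-1}:=\max_{\Gamma_t}\min_{y_t}J_t$, so that $J_0=\Phi$. The function $F$ is continuous and convex in $\boldsymbol y$. Partial minimization over a fixed compact interval preserves both properties, and so does maximization over $\Gamma_t\in\Pi$. Thus every $J_t$ is continuous and convex in $(y_1,\dots,y_t)$. It follows that $Y_t:=\arg\min_{y_t}J_t$ has nonempty closed interval values and a closed graph.

The slopes of $P$ lie in $\Pi$. If $\Gamma_t=\pi^+$, then $F$ is nonincreasing in $y_t$ for all values of the other variables. The function $J_t$ inherits this property, so $\overline y_t\in Y_t(\pi^+)$. Likewise, $\underline y_t\in Y_t(\pi^-)$.

Choosing $y_t\in Y_t(\Gamma_t)$ gives $J_t\le J_{t-1}$ at every step, and hence $F\le\Phi$. Choosing a maximizing $\Gamma_t$ gives $J_t\ge J_{t-1}$ for every reply, and hence $F\ge\Phi$. ∎

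### B. Proof of Lemma 2

Each $\mathcal Z_{it}$ has nonempty compact interval values and a compact graph. The same holds for

$$Q(\Gamma):=\sum_i\mathcal Z_{it}(\Gamma)-Y_t(\Gamma).$$

The sets $\{\Gamma:\max Q(\Gamma)\ge0\}$ and $\{\Gamma:\min Q(\Gamma)\le0\}$ are closed and cover $\Pi$. Aggregate responses lie in $[\underline y_t,\overline y_t]$, so Definition 2 places $\pi^-$ in the first set and $\pi^+$ in the second. Since $\Pi$ is connected, the sets meet. At a common point, $0\in Q(\Gamma)$, which is (7).

Given the announcements, the last two terms of (8) do not depend on consumption. The member's problem therefore separates across intervals. ∎

### C. Proof of Theorem 1

By Lemma 2 and the tie-breaking convention, $\sum_iz_{it}=y_t$. Summing (8) and using (6) gives

$$\sum_iP_i=\sum_t\Gamma_ty_t-H+(H-G)=P\Big(\sum_ty_t\Big).$$

For every feasible $z$,

$$V_{it}(z)-\mu z\le g_{it}(\Gamma_t)+(\Gamma_t-\mu)z.$$

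Maximize over $z$, use the OEs, and sum over $t$. For all $\mu\in\Pi$, this yields

$$\sum_tg_{it}(\mu)\le\sum_tg_{it}(\Gamma_t)+C_i(\boldsymbol\Gamma,\mu).$$

By (1) and (2), $W^\dagger_{\mathcal S}\le\sum_{i\in\mathcal S,\,t}g_{it}(\mu)$. Hence

$$W^\dagger_{\mathcal S}\le\sum_{i\in\mathcal S}\Big(\sum_tg_{it}(\Gamma_t)+C_i(\boldsymbol\Gamma,\mu)\Big).\tag{10}$$

At $\mu=\mu^*$, the right side equals $\sum_{i\in\mathcal S}(S_i+\omega_iF)$. The claim follows from $F\le\varphi$. ∎

### D. Proof of Theorem 2

Let $\zeta$ be the largest absolute value of any member's OE. Fix $\alpha>\pi^+$, and choose $\beta>0$ so small that

$$(\alpha-\pi^+)/\beta\ge\zeta,\qquad NT\beta\zeta^2/2\le\eta.$$

Give each member one device with range $[0,\alpha/\beta+\zeta]$ and the quadratic utility of [1, Section V]. That is, $U(d)=\alpha d-\beta d^2/2$ for $d\le\alpha/\beta$, and $U$ is constant afterwards.

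For $\boldsymbol\theta\in\Pi^T$, set $b_{it}:=(\alpha-\theta_t)/\beta$. Every $z$ within the OEs is then feasible. Since $U'(b_{it})=\theta_t$ and $U'$ is nonincreasing and $\beta$-Lipschitz,

$$\theta_tz-\tfrac12\beta z^2\le V_{it}(z)-V_{it}(0)\le\theta_tz.\tag{11}$$

Put $W_0:=\sum_{i,t}V_{it}(0)$. Every aggregate quantity in $[\underline y_t,\overline y_t]$ can be divided among members within their OEs. The left inequality in (11) therefore gives $W^\dagger_{\mathcal N}\ge W_0+H(\boldsymbol\theta)-\eta$. By the right inequality, a schedule with aggregates $\boldsymbol y$ has welfare at most $W_0+G(\boldsymbol\theta,\boldsymbol y)$. Thus

$$\text{loss}\ \ge\ F(\boldsymbol\theta,\boldsymbol y)-\eta.\tag{12}$$

For a randomized causal schedule, $\mathbb E y_t$ is a function of $\theta_1,\dots,\theta_t$. It defines a deterministic causal strategy in the game. By convexity and Lemma 1, some $\boldsymbol\theta$ satisfies

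$$\mathbb EF(\boldsymbol\theta,\boldsymbol y)\ge F(\boldsymbol\theta,\mathbb E\boldsymbol y)\ge\Phi.$$

This proves the first claim.

An $\boldsymbol\varepsilon$-stable mechanism has loss at most $\sum_i\varepsilon_i$, so $\sum_i\varepsilon_i\ge\Phi$ is necessary. For sufficiency, apply Theorem 1 with the minimax rule and $\omega_i=\varepsilon_i/\sum_j\varepsilon_j$. If the denominator is zero, then $\Phi=0$ and any shares work. ∎

### E. Lemma 3 and Its Proof

Write $p_t=(\Gamma_t-\pi^-)/\Delta$, $x_t=y_t-\underline y_t\in[0,w_t]$, and $[u]^+=\max\{u,0\}$. Since $P(Z)=\pi^-Z+\Delta[Z]^+$,

$$\frac F\Delta=\Lambda(\boldsymbol p)-\sum_tp_tx_t+\Big[\sum_tx_t-E\Big]^+,\tag{13}$$

where

$$\Lambda(\boldsymbol p):=\max_{0\le x_t\le w_t}\Big\{\sum_tp_tx_t-\Big[\sum_tx_t-E\Big]^+\Big\}.$$

For $\nu\in[0,1]$, the inequality $[u]^+\ge\nu u$ gives

$$\Lambda(\boldsymbol p)\le E\nu+\sum_tw_t[p_t-\nu]^+.\tag{14}$$

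**Lemma 3 (Ledger inequalities).** *Let $E>0$ and $\sum_tw_t=LE>0$. Run the ledger from any initial level $r\in(0,1)$, and write $\xi_t=\xi_t(p_t)$. For every $\boldsymbol p\in[0,1]^T$, we have $0\le\xi_t\le w_t$ and*

$$\sum_tp_t\xi_t\ge\Lambda(\boldsymbol p)-Er,\qquad \sum_t\xi_t\le LE\,(1-r^{1/L}).$$

*Proof.* The bounds on $\xi_t$ follow from (5). Also, $p_t\xi_t=\int\kappa_t-\int\kappa_{t-1}$, because sorting preserves integrals. Therefore

$$\sum_tp_t\xi_t=\int_0^E\kappa_T-Er.$$

For $v\ge r$, let $n_t(v)$ be the length of $\{s:\kappa_t(s)>v\}$. The update acts on the lowest entries, so

$$n_0(v)=0,\qquad n_t(v)=\min\{E,\ n_{t-1}(v)+w_t\mathbf 1\{p_t>v\}\}.$$

Let $\nu\ge r$ be the height of the lowest step of $\kappa_T$. For $v\ge\nu$ we have $n_T(v)<E$. The cap then never binds, and $n_T(v)=\sum_tw_t\mathbf 1\{p_t>v\}$. By (14),

$$\int_0^E\kappa_T=E\nu+\int_\nu^1n_T(v)\,dv=E\nu+\sum_tw_t[p_t-\nu]^+\ge\Lambda(\boldsymbol p).$$

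This proves the first inequality.

For the second, define

$$\ell_t(s):=\log\frac{\max\{p_t,\kappa_{t-1}(s)\}}{\kappa_{t-1}(s)}$$

for $0<s\le\min\{w_t,E\}$, and set $\ell_t=0$ on the rest of $(0,w_t]$. The integrals of these functions telescope:

$$\sum_t\int_0^{w_t}\ell_t=\int_0^E\log\kappa_T-E\log r\le E\log(1/r).$$

Their domains have total length $LE$. Jensen's inequality for the increasing concave function $1-e^{-\ell}$ gives

$$\sum_t\xi_t=\sum_t\int_0^{w_t}\big(1-e^{-\ell_t(s)}\big)\,ds\le LE\,(1-r^{1/L}).\qquad∎$$

### F. Proof of Theorem 3

By reflection, assume $A=E$.

*Upper bound.* The function (5) is continuous and vanishes at $p=0$, so the ledger rule satisfies Definition 2. With $r$ from (4), Lemma 3 gives $\sum_t\xi_t\le E$. Equation (13) then gives $F\le\Delta Er$ at $x_t=\xi_t$. The rule permits larger quantities only when $p_t=1$, and these do not increase (13). It therefore guarantees $\widehat\Phi$, and Lemma 1 gives $\Phi\le\widehat\Phi$.

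*A random price path.* Let $q:(0,LE]\to(0,1]$ be a nondecreasing left-continuous step function with least value $a$ and $q(LE)=1$. Set $q(0)=a$. Draw $\sigma\in(0,LE]$ with

$$\Pr(\sigma\ge s)=a/q(s).$$

Let $s_t:=w_1+\dots+w_t$. Put $p_t=q(s_t)$ if $\sigma\ge s_t$, and $p_t=0$ otherwise.

Fix a deterministic causal strategy, and let $x_t^0$ be its decisions when $\sigma=LE$. On the event $\sigma\ge s_t$, causality gives $x_t=x_t^0$. Hence $\mathbb E[p_tx_t]=ax_t^0$. Since $\Pr(\sigma=LE)=a$,

$$\mathbb E\Big(\sum_tp_tx_t-\Big[\sum_tx_t-E\Big]^+\Big)\le a\sum_tx_t^0-a\Big[\sum_tx_t^0-E\Big]^+\le aE.\tag{15}$$

In hindsight, one may take $x_t$ to be the length of $(s_{t-1},s_t]\cap([\sigma-E]^+,\sigma]$. These lengths sum to at most $E$. Moreover, $p_t\ge q$ on $(s_{t-1},s_t]$ whenever $s_t\le\sigma$. At most one other interval has $x_t>0$, so

$$\Lambda(\boldsymbol p)\ge\int_{[\sigma-E]^+}^{\sigma}q(s)\,ds-\delta,$$

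with $\delta=\max_tw_t$. If every step of $q$ ends at some $s_t$, then $\sigma$ is always such a point, and we may take $\delta=0$.

By Fubini's theorem, the last integral has expectation

$$\int_0^{LE}q(s)\Pr(s\le\sigma<s+E)\,ds=aE+a\int_0^{(L-1)E}\Big(1-\frac{q(s)}{q(s+E)}\Big)ds.$$

Apply (13) and (15) to a strategy that guarantees $\Phi$. This gives

$$\frac\Phi\Delta\ge a\int_0^{(L-1)E}\Big(1-\frac{q(s)}{q(s+E)}\Big)ds-\delta.\tag{16}$$

*Choice of $q$.* Write $L=n+\gamma$, with an integer $n\ge2$ and $0\le\gamma<1$. For $a\in(0,1)$, set

$$q(s)=\begin{cases}a^{1-j/n},& s\in(jE,(j+\gamma)E],\quad j=0,\dots,n,\\ a^{1-j/(n-1)},& s\in((j+\gamma)E,(j+1)E],\quad j=0,\dots,n-1.\end{cases}$$

This function is nondecreasing, because $j/n\le j/(n-1)\le(j+1)/n$ for $j\le n-1$. With $\psi(u):=u(1-a^{1/u})$, inequality (16) becomes

$$\frac\Phi\Delta\ge ER-\delta,\qquad R:=a\big(\gamma\psi(n)+(1-\gamma)\psi(n-1)\big).\tag{17}$$

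*Exactness.* Under the divisibility condition, $\gamma=0$ and $\delta=0$. Taking $a=(1-1/n)^{n-1}$ gives $R=(1-1/n)^n=r$. Thus $\Phi=\widehat\Phi$.

*General bound for $L\ge3$.* Take $a=(1-1/L)^{L-1}$. Then

$$|\log a|\le1,\qquad \psi(L-1)=1-1/L\ge2/3,\qquad a\psi(L-1)=r.$$

For $u\ge2$, we have $|\psi''(u)|=(\log a)^2a^{1/u}/u^3\le1/8$. Linear interpolation of $\psi$ on $[n-1,n]$ therefore has error at most $1/64$. Hence $R\ge(1-3/128)r>0.97r$.

*General bound for $2\le L<3$.* Take $a=0.49$, so that $R=0.2499+0.0441\gamma$. As a function of $L\ge2$, the quantity $r$ satisfies

$$0\le(\log r)'=\frac1{L-1}-\log\Big(1+\frac1{L-1}\Big)\le\frac1{2(L-1)^2},\qquad(\log r)''=-\frac1{L(L-1)^2}.$$

Since $L\le4(L-1)^2$, it follows that $r''/r=(\log r)''+((\log r)')^2\le0$. So $r$ lies below its tangent at $L=5/2$:

$$r\le0.6^{5/2}\Big(1+\big(\tfrac23+\log0.6\big)\big(\gamma-\tfrac12\big)\Big)\le0.2572+0.0435\gamma.$$

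Comparing coefficients gives $R\ge0.97r$. Substitution in (17) completes the proof. ∎

### G. Proof of Theorem 4

The function $H$ is a maximum of affine functions, so its maximum over $\Pi^T$ occurs at a vertex. Suppose $\Gamma_t=\pi^+$ on $B$ and $\Gamma_t=\pi^-$ elsewhere. Then (6) gives

$$H=\Delta\min\Big\{\sum_{t\in B}\overline y_t,\ -\sum_{t\notin B}\underline y_t\Big\}.$$

Thus $\overline H=\max H$.

Under D-NEM, $\Gamma_ty_t=P(y_t)$ in every interval. Since $P$ is subadditive, $G\ge0$, and there is no deficit. Welfare equals $\sum_{i,t}g_{it}(\Gamma_t)+G$. By (6) and (10), the loss is at most $H-G\le\overline H$.

For the lower bound, use the instance of Appendix D with $\boldsymbol\theta\in(\pi^-,\pi^+)^T$. Zero net consumption is feasible, so every best response satisfies

$$\Gamma_tz_{it}\le V_{it}(z_{it})-V_{it}(0)\le\theta_tz_{it}.\tag{18}$$

The second inequality is strict if $z_{it}\ne0$, because $U$ is strictly concave near $b_{it}$.

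Suppose some net consumption is nonzero, and let $\tau$ be the first interval in which this happens. Change the path so that $\theta_t=\theta_\tau$ for all $t>\tau$. By causality, nothing changes through interval $\tau$. On the new path, (18) gives

$$\sum_{i,t}\Gamma_tz_{it}<\theta_\tau\sum_{i,t}z_{it}\le P\Big(\sum_{i,t}z_{it}\Big),$$

which is a deficit.

Hence $\boldsymbol z=0$ on every interior path. By (12), the loss is at least $H(\boldsymbol\theta)-\eta$. Take the supremum over interior $\boldsymbol\theta$, use the continuity of $H$, and let $\eta\to0$. ∎

### H. Proof of Theorem 5

*Part 1.* Scaling all OEs scales (3) by the same factor. Thus $\Phi_{\mathcal S}=\Phi\sum_{i\in\mathcal S}\omega_i$, and Theorem 1 applies.

*Part 2.* Keep a separate minimax rule $Y_t^i$ for each member's OEs, and clear the market against $\sum_iY_t^i$. The proof of Lemma 2 gives a price and announced quantities $y_t^i\in Y_t^i(\Gamma_t)$ with $\sum_iy_t^i=\sum_iz_{it}$. Let $\mu^\circ$ attain (1) at $Z=\sum_{i,t}y_t^i$, and charge

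$$P_i=\sum_t\Gamma_t(z_{it}-y_t^i)+\mu^\circ\sum_ty_t^i.$$

These payments sum to $P(Z)$, and the marginal price is still $\Gamma_t$. Let $H_i$ be the hindsight margin for member $i$'s OEs. Then

$$S_i\ge\sum_tg_{it}(\Gamma_t)+G(\boldsymbol\Gamma,\boldsymbol y^i)\ge\sum_tg_{it}(\Gamma_t)+H_i(\boldsymbol\Gamma)-\Phi_{\{i\}}\ge W^\dagger_{\{i\}}-\Phi_{\{i\}}.$$

The first step uses (1), and the second uses Lemma 1. The third uses (6) and (10) for the single member $i$.

*Part 3.* Let $N=T=2$. Member 1 may export one unit in interval 1, member 2 may import one unit in interval 2, and all other OEs are zero. Then $\Phi_{\{1\}}=\Phi_{\{2\}}=0$, while $\Phi=\Delta/4$ by Theorem 3.

In interval 1, give member 1 generation $1$ and utility $\theta d$ on $[0,1]$, where $\theta\in(\pi^-,\pi^+)$. In interval 2, give member 2 utility $\pi^+\min\{d,1\}+\pi^-[d-1]^+$ on $[0,2]$, with generation either $0$ or $1$. Measured from $\boldsymbol z=0$, both standalone clairvoyant values are zero on both paths. The guarantee and profit neutrality therefore require nonnegative welfare.

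If member 2 generates $1$, welfare is at most $(\theta-\pi^-)z_{11}$. Since $z_{11}\le0$, this forces $z_{11}=0$. By causality, $z_{11}=0$ also when member 2 generates $0$. Welfare on that path is zero, whereas the clairvoyant value is $\pi^+-\theta$. As $\theta\downarrow\pi^-$, the loss tends to $\Delta=4\Phi$. ∎

### I. Proof of Corollary 1

Write the prices as $1+(h-1)p_t$. Apply Lemma 3 with

$$E=k,\qquad w_t=c,\qquad L=cT/k,\qquad r=\frac{\rho-1}{h-1},$$

where $\rho=\rho(L)$. By (9), $\sum_t\xi_t/\rho\le k$. In period $t$, sell

$$x_t:=\max\Big\{\frac{\xi_t}\rho,\ k-\sum_{s<t}x_s-c(T-t)\Big\}.$$

By induction, the inventory after period $t$ is at most $c(T-t)$, so $x_t\le c$. Until the second term attains the maximum, total sales are at most $k$. It attains the maximum by period $T$ at the latest. Every later sale then equals $c$, and total sales are exactly $k$.

By Lemma 3, revenue is at least

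$$k+\frac{h-1}{\rho}\big(\Lambda(\boldsymbol p)-kr\big)=\frac{k+(h-1)\Lambda(\boldsymbol p)}{\rho}.$$

The numerator is at least the optimal revenue in hindsight, so the algorithm is $\rho$-competitive.

If $L$ is an integer dividing $T$, hold prices constant on $L$ blocks of $T/L$ periods. Each block has capacity $k$. Any rate-limited algorithm then yields an $L$-period algorithm without a rate limit, with the same revenue and the same hindsight optimum. By [8], its ratio is at least $\rho(L)$. ∎
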